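# A coercive pseudo-monotone operator with meagre range and generic solvability of Browder variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Browder–Minty surjectivity theorem can fail for a generic right-hand side when monotonicity is replaced by pseudo-monotonicity in the sense of Karamardian. For every $\eta\in]0,1[$, we construct a pseudo-monotone operator $T$ on $\ell^2$ which is Hölder continuous on bounded sets, satisfies $\|Tx-x\|\le\eta\|x\|$, and has meagre range. Continuous coercive pseudo-monotone operators with meagre range exist on every reflexive space containing a complemented copy of $\ell^2$. In the opposite direction, we prove generic surjectivity for the subdifferential of a supercoercive convex function multiplied by a continuous factor lying between two positive constants. This holds in reflexive spaces whose dual is uniformly smooth of power type greater than $3/2$, in particular in Hilbert spaces.

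**Keywords** Pseudo-monotonicity · Variational inclusion · Surjectivity · Baire category · Set-valued mapping

**Mathematics Subject Classification** Primary 47H05; Secondary 47J20 · 49J40 · 54E52

## 1 Introduction

Pseudo-monotonicity, introduced by Karamardian [14], is a standard substitute for monotonicity in variational inequalities and equilibrium problems. Let $X$ be a real Banach space. An operator $F:X\rightrightarrows X^*$ is *pseudo-monotone* if

$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0\qquad\text{whenever }x^*\in F(x),\ y^*\in F(y).$$

This differs from the notion of Brezis [6] which bears the same name. Given a nonempty closed convex set $C\subset X$ and $f\in X^*$, we consider the Browder variational inclusion

$$\text{find }x\in C\text{ and }x^*\in F(x)\text{ such that }\langle x^*-f,y-x\rangle\ge0\quad\forall y\in C.\tag{Bvi}$$

For $C=X$, it asks whether $f$ belongs to the range of $F$. By the theorem of Browder [8] and Minty [17], the answer is always positive when $X$ is reflexive and $F$ is single-valued, hemicontinuous, coercive and monotone.

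For $f=0$, the existence theory extends to pseudo-monotone operators; see Yao [19] and Alleche and Rădulescu [1, Theorem 4.1]. The latter authors single out applications to surjectivity as a challenge [1, Sect. 5]. The obstacle is that $F-f$ is pseudo-monotone for every $f$ only when $F$ is monotone [3]. He [13] and Costea and Rădulescu [9] work with stable pseudo-monotonicity, which imposes the property on the relevant translates. Brito, Lara and Yuan [7] have recently obtained surjectivity theorems covering pseudo-monotone operators with a zero, under further hypotheses, for the perturbed operators of the proximal point method.

Since a right-hand side is seldom known exactly, it is natural to ask whether the Browder–Minty theorem survives at least for generic $f$, in the sense of Baire category. We prove two results on this question.

The first gives a negative answer. On $\ell^2$, there is a continuous pseudo-monotone operator, with $\|Tx-x\|\le\eta\|x\|$ for any prescribed $\eta>0$, whose whole range is meagre (Theorem 3.5). The construction carries over to every reflexive space containing a complemented copy of $\ell^2$ (Theorem 3.6). Consequently, the solutions provided by [1, Theorem 4.1] can all disappear under a generic, arbitrarily small right-hand side.

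The second gives a positive answer for a basic class of pseudo-monotone operators. Multiplication by a positive function preserves pseudo-monotonicity, a fact studied systematically by Hadjisavvas [11]. We show that $\lambda\,\partial\varphi$ has residual range when $\varphi$ is convex, lower semicontinuous and supercoercive, and $\lambda$ is continuous and lies between two positive constants (Theorem 4.2). The space must satisfy a smoothness condition, which holds for Hilbert spaces and for $L^p$ with $1<p<3$.

Both results concern the points $x$ at which $F(x)$ contains a positive multiple of $f$. One would like to adjust this multiple by the intermediate value theorem. For $\lambda\,\partial\varphi$ and generic $f$, we find a norm-continuous path of such points. In the counterexample, these points jump in norm for generic $f$, and the length of $Tx$ skips values at the jumps.

Several ingredients have antecedents. Describing a non-integrable field of directions through its inverse is familiar from demand theory [15]. Dense families of small perturbations in new directions occur in the non-differentiability examples of Preiss and Tišer [18] and of Matoušek and Matoušková [16]. The gauge in (2.2) is modelled on that of the Heisenberg group. The positive result uses perturbed minimization in the spirit of [2, 5].

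Section 2 contains the auxiliary constructions. The counterexample is built in Sect. 3, and Sect. 4 treats Browder variational inclusions.

## 2 Notations and preliminary results

A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and $a_+=\max\{a,0\}$.

Let $H$ be a real Hilbert space with orthonormal basis $(e_n)_{n\ge0}$, closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. For $z\in H$, set

$$z_n=\langle z,e_n\rangle,\qquad Pz=z-z_0e_0,\qquad r_n(z)=\Big(\sum_{k\ge n}z_k^2\Big)^{1/2}.$$

Put $H_N=\operatorname{span}\{e_0,\dots,e_N\}$ and $H_{\rm fin}=\bigcup_NH_N$. Let $U$ be the open unit ball of $e_0^\perp$. For $z\in\mathbb S$, let $\Pi_zh=h-\langle h,z\rangle z$. In Sects. 2 and 3, the letter $c$ denotes absolute constants which may change from line to line.

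### 2.1 An operator weighted by tails

Define $A:H\to e_0^\perp$ by

$$Az=\sum_{n\ge1}z_n\,r_n(z)^{-1/3}e_n,$$

where the terms with $r_n(z)=0$ are omitted. Note that $Az=A(Pz)$ and $A(H_N)\subset H_N$.

We use the weighted Hardy inequality [12, Chap. IX]: for positive weights $w_n$ and $a_n\ge0$,

$$\sum_nw_n\Big(\frac{w_1a_1+\dots+w_na_n}{w_1+\dots+w_n}\Big)^2\le4\sum_nw_na_n^2 .$$

**Lemma 2.1**

(1) *For all $z,z'\in H$, we have $\|Az\|\le\frac54\|z\|^{2/3}$ and $\|Az-Az'\|\le c\|z-z'\|^{2/3}$.*

(2) *Let $N\ge1$ and $z\in H_N$ with $z_N\ne0$. Then $A|_{H_N}$ is smooth near $z$, and*

$$\langle A'(z)h,h\rangle\ge\frac13\sum_{n=1}^Nh_n^2\,r_n(z)^{-1/3}\qquad\forall h\in H_N.$$

*Proof* (1) Write $r_n=r_n(z)$. Since $z_n^2=r_n^2-r_{n+1}^2$, we have

$$\sum_{n\ge N}z_n^2r_n^{-2/3}\le\int_0^{r_N^2}R^{-1/3}\,dR=\tfrac32\,r_N^{4/3}.\tag{2.1}$$

This proves the first estimate.

Let $d=\|z-z'\|>0$, and let $N\ge1$ be the first index with $r_N\le2d$. Then $r_N(z')\le3d$. By (2.1), the coordinates $n\ge N$ contribute at most $cd^{2/3}$ to $\|Az-Az'\|$. For $1\le n<N$, we have $r_n(z')\ge r_n/2>d$, so

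$$|(Az-Az')_n|\le d^{-1/3}|z_n-z_n'|+cd\,|z_n|\,r_n^{-4/3}.$$

The sum of $z_n^2$ over the indices with $2^kd<r_n\le2^{k+1}d$ is at most $4^{k+1}d^2$. Summing over $k\ge1$ gives $\sum_{1\le n<N}z_n^2r_n^{-8/3}\le cd^{-2/3}$, and the second estimate follows.

(2) Put $k_n=|h_n|r_n^{-1/6}$ and $E=\sum_{n=1}^Nk_n^2$. Differentiating, and using $r_i\le r_n$ for $i\ge n$, we get

$$\langle A'(z)h,h\rangle=E-\frac13\sum_nz_nh_nr_n^{-7/3}\sum_{i\ge n}z_ih_i\ \ge\ E-\frac13\sum_nk_n\frac{|z_n|}{r_n^2}\sum_{i\ge n}|z_i|k_i .$$

Apply the Cauchy–Schwarz inequality, and then Hardy's inequality with the nonzero weights $z_n^2$ in reverse order and $a_n=k_n/|z_n|$. The last sum is at most $2E$, which gives the result. □

**Remark 1** At every $z$ and for every $\varepsilon>0$, we have $\langle A(z+\varepsilon e_n)-Az,\varepsilon e_n\rangle\to\varepsilon^{5/3}$ as $n\to\infty$. The construction rests on the fact that this exponent is smaller than $2$.

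### 2.2 A dense family of perturbations

Choose a dense sequence $(v_j,s_j)_{j\ge1}$ in $U\times\mathbb R$ with $v_j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. For $(z,s)\in H\times\mathbb R$, set

$$d_j(z)=\|Pz-v_j\|,\qquad q_j(z,s)=s-s_j-\langle Av_j,z-v_j\rangle,$$

$$G_j(z,s)=r_j(z)^{5/3}+\big(q_j(z,s)^2+d_j(z)^{10/3}\big)^{3/5}.\tag{2.2}$$

The second term is the Euclidean norm of $(q_j,d_j^{5/3})$ raised to the power $6/5$. Hence $G_j$ is convex and of class $C^1$. On $\mathbb B\times\mathbb R$, it satisfies $\|\nabla_zG_j\|+|\partial_sG_j|\le c\,G_j^{1/6}$. We may therefore fix an absolute constant $\delta\in]0,1/10]$ such that

$$\delta\big(\|\nabla_zG_j\|+|\partial_sG_j|\big)\le\tfrac1{10}(\delta G_j)^{1/6}\quad\text{on }\mathbb B\times\mathbb R.\tag{2.3}$$

On $\mathbb B\times\mathbb R$, define

$$\psi_0=0,\qquad\psi_j=z_j-\delta G_j\quad(j\ge1),\qquad u=\sup_{j\ge0}\psi_j,\qquad V(z,s)=s+u(z,s).$$

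These functions depend on $z$ only through $Pz$.

For $j\ge1$, the set $\{\psi_j\ge0\}$ is convex, and on it we have $\delta G_j\le z_j\le1$. It follows from (2.3) that $0\le u\le1$, that $u$ is $\frac{11}{10}$-Lipschitz in $z$, and that it is $\frac1{10}$-Lipschitz in $s$. In particular, $V(z,\cdot)$ is an increasing homeomorphism of $\mathbb R$ with slope at least $\frac9{10}$.

An index $j\ge0$ is called *active* at $(z,s)$ if $\psi_j(z,s)=u(z,s)$. Put

$$g_j(z,s)=\nabla_z\psi_j(z,s)+\partial_s\psi_j(z,s)\,Az,$$

and let $\Gamma(z,s)$ be the convex hull of the vectors $g_j(z,s)$ with $j$ active. All these vectors are orthogonal to $e_0$, and $g_0=0$. By (2.3),

$$\|g_j(z,s)-e_j\|\le\tfrac18\,z_j^{1/6}\quad\text{if }j\ge1\text{ is active}.\tag{2.4}$$

Thus $\|Az+g\|\le3$ for every $g\in\Gamma(z,s)$.

We next estimate the open sets $\Omega(z)=\{s\in\mathbb R\mid u(z,s)>0\}$.

**Proposition 2.2** *For $z,z'\in\mathbb B$, we have $|\Omega(z)|\le c$ and $|\Omega(z)\triangle\Omega(z')|\le c\|z-z'\|^{1/100}$.*

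*Proof* The set $\Omega(z)$ is the union of the intervals $I_j(z)=\{s\mid\psi_j(z,s)>0\}$. The centre of $I_j(z)$ is $s_j+\langle Av_j,z-v_j\rangle$, and its radius $\ell_j(z)$ is given by

$$\ell_j(z)^2=\Big(\big(z_j/\delta-r_j(z)^{5/3}\big)_+^{5/3}-d_j(z)^{10/3}\Big)_+ .$$

The centre and $\ell_j^2$ are Lipschitz on $\mathbb B$, uniformly in $j$. Hence

$$|I_j(z)\triangle I_j(z')|\le c\|z-z'\|^{1/2}.\tag{2.5}$$

If $I_j(z)\ne\emptyset$, then $\delta r_j(z)^{5/3}<z_j$ and $\ell_j(z)\le cz_j^{5/6}$. Suppose that $n\ge1$ of these indices satisfy $\varepsilon<z_j\le2\varepsilon$, and let $j$ be the smallest of them. Then $n\varepsilon^2\le r_j(z)^2\le c\varepsilon^{6/5}$, so $n\le c\varepsilon^{-4/5}$.

Since $\frac56\cdot\frac{49}{50}>\frac45$, summation over $\varepsilon=2^{-k}$ gives

$$\sum_j\ell_j(z)^{49/50}\le c .$$

This implies $|\Omega(z)|\le c$. Together with (2.5), it also gives

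$$|\Omega(z)\triangle\Omega(z')|\le c\sum_j\big(\ell_j(z)+\ell_j(z')\big)^{49/50}\|z-z'\|^{1/100}\le c\|z-z'\|^{1/100}.\qquad\square$$

### 2.3 Generic directions

Although the sets $\Omega(z)$ have uniformly bounded measure, the set $\{u>0\}$ is dense.

**Proposition 2.3** *The closed set $Z=\{(z,s)\in\mathbb S\times\mathbb R\mid u(z,s)=0\}$ is nowhere dense in $\mathbb S\times\mathbb R$. Moreover, there is a residual subset $\mathbb S_0$ of $\mathbb S$, contained in $\{z_0\ne0\}$, such that for every $z\in\mathbb S_0$ and every $s\in\mathbb R$:*

(1) *if $u(z,s)=0$, then $0$ is the only active index;*

(2) *if $u(z,s)>0$, then at most two indices are active.*

*Proof* The equator $\{z_0=0\}$ is nowhere dense in $\mathbb S$, and $P$ maps each open hemisphere homeomorphically onto $U$. It is therefore enough to work in $U$.

We start with the following claim. *Given $(y,s)\in U\times\mathbb R$ and $M>0$, for every small $\varepsilon>0$ there is $y'\in U$ such that*

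$$\|y'-y\|=\varepsilon\quad\text{and}\quad[s-M\varepsilon,s+M\varepsilon]\subset\Omega(y').\tag{2.6}$$

Let $j\to\infty$ along a subsequence for which $(v_j,s_j)\to(y,s)$. Since $Av_j\perp e_j$, we have

$$\psi_j(y+\varepsilon e_j,s')\longrightarrow\varepsilon-\delta\varepsilon^{5/3}-\delta\big((s'-s)^2+\varepsilon^{10/3}\big)^{3/5},$$

uniformly for $|s'-s|\le M\varepsilon$. The limit is $\varepsilon-O(\varepsilon^{6/5})$, which is positive for small $\varepsilon$. This proves (2.6), and shows that $Z$ is nowhere dense.

For (1), fix $j\ge1$. We show that the set of $y\in U$ for which $\psi_j(y,s)=u(y,s)=0$ for some $s$ is nowhere dense. Such a point $y$ satisfies $m_j(y)\ge0$, where

$$m_j(y)=\max_s\psi_j(y,s)=y_j-\delta\big(r_j(y)^{5/3}+d_j(y)^2\big).$$

The closed set $\{m_j=0\}$ is nowhere dense, because $\partial m_j/\partial y_j\ge1-6\delta>0$.

On the open set $\{m_j>0\}$, the zeros of $\psi_j(y,\cdot)$ are the endpoints $s^\pm(y)$ of $I_j(y)$. These are locally Lipschitz functions of $y$. Each condition $u(y,s^\pm(y))>0$ defines an open subset of $\{m_j>0\}$. This subset is dense, by (2.6) with $s=s^\pm(y)$ and $M$ a local Lipschitz constant. The assertion follows.

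For (2), fix distinct $i,j,k\ge1$. Let $E$ be the set of $y\in U$ such that

$$\psi_i(y,s)=\psi_j(y,s)=\psi_k(y,s)\ge0\tag{2.7}$$

for some $s$. These values of $s$ are bounded, so $E$ is closed in $U$.

Suppose that $(y,s)$ and $(y',s')$ satisfy (2.7) and that $y-y'\in\operatorname{span}\{e_j,e_k\}$. By convexity and (2.3), each of $\delta G_i,\delta G_j,\delta G_k$ varies by at most $\frac1{10}(\|y-y'\|+|s-s'|)$ between these points. Now (2.7) gives $y_j=y_i+\delta G_j-\delta G_i$, and similarly for $y_k$. Therefore

$$\|y-y'\|\le\tfrac25\big(\|y-y'\|+|s-s'|\big),$$

and so $\|y-y'\|\le|s-s'|$. Each section of $E$ by a plane parallel to $\operatorname{span}\{e_j,e_k\}$ is thus a Lipschitz image of a subset of $\mathbb R$, and has planar measure zero. Hence $E$ has empty interior.

We obtain $\mathbb S_0$ by removing the equator and these countably many nowhere dense sets. □

## 3 Existence of pseudo-monotone operators with meagre range

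We first construct the direction of $Tx$, and then its length. The following lemma shows that the monotonicity of $A$ compensates for the concavity of all the functions $\psi_j$.

**Lemma 3.1** *There is an absolute constant $c_1>0$ with the following property. Let $z,h\in H_{\rm fin}$ be orthonormal, let $s\in\mathbb R$, and put*

$$\gamma(t)=z\cos t+h\sin t,\qquad\sigma(t)=s+\int_0^t\langle A\gamma,\gamma'\rangle .$$

*Then, for every $g\in\Gamma(z,s)$ and $t\in\mathbb R$,*

$$V(\gamma(t),\sigma(t))\ge V(z,s)+t\langle Az+g,h\rangle-c_1t^2.\tag{3.1}$$

*Proof* All functions are evaluated along $(\gamma,\sigma)$, and primes denote derivatives in $t$. Let $N$ be the smallest integer with $z,h\in H_N$. Then $N\ge1$, and $\psi_j\le0$ for $j>N$.

Fix $1\le j\le N$, and write $d=d_j$, $q=q_j$ and $D=d^{5/3}$. The functions $\gamma_N$ and $d^2$ are nonzero trigonometric polynomials. Thus $\sigma$ and $\psi_j$ are of class $C^1$, and they are smooth outside the discrete set where $\gamma_Nd=0$. We compute outside this set.

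Put $B=\langle A'(\gamma)\gamma',\gamma'\rangle$. By Lemma 2.1 and $\gamma''=-\gamma$,

$$B\ge0,\qquad\sigma''\ge B-c,\qquad|q'|\le cd^{2/3},\qquad|q''|\le B+c .$$

For $1<m\le2$, the Hessian of $\|\cdot\|^m$ is at most $m\|\cdot\|^{m-2}$ times the identity. Together with Lemma 2.1(2), this gives

$$(r_j^{5/3})''\le\tfrac53\,r_j^{-1/3}\sum_{n\ge j}(\gamma_n')^2\le5B,\qquad|D'|\le cd^{2/3},\qquad D''\le cd^{-1/3}.$$

The function $K(q,D)=(q^2+D^2)^{3/5}$ has Hessian at most $\frac65d^{-4/3}$ times the identity. Moreover, $0\le\partial_DK\le\frac65d^{1/3}$ and $\partial_qK=\partial_sG_j$. By the chain rule,

$$K''\le c+|\partial_sG_j|\,(B+c).$$

Where $\psi_j>-1$, we have $\delta G_j<2$, so $\delta|\partial_sG_j|\le\frac15$ by (2.3). At these points,

$$(\sigma+\psi_j)''\ge\big(1-5\delta-\tfrac15\big)B-c\ge-c .$$

Choose $c_1$ such that $-2c_1$ is a lower bound for this expression and for $\sigma''$. Then $\sigma+(\psi_j)_++c_1t^2$ is locally convex on each of the open sets $\{\psi_j>-1\}$ and $\{\psi_j<0\}$. It is therefore convex on $\mathbb R$. Taking the maximum over $j\le N$, we see that $V+c_1t^2$ is convex.

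If $j\ge0$ is active at $(z,s)$, then $V\ge\sigma+\psi_j$, with equality at $t=0$. Hence

$$(\sigma+\psi_j)'(0)=\langle Az+g_j(z,s),h\rangle$$

is a subgradient of $V+c_1t^2$ at $0$. Taking convex combinations gives (3.1). □

Fix $\alpha>0$ with $\alpha(3+c_1)\le1/10$. We call a triple $(z,s,g)$ *admissible* if $z\in\mathbb S\cap H_{\rm fin}$, $s\in\mathbb R$ and $g\in\Gamma(z,s)$. It *represents* the point

$$x=e^{\alpha V(z,s)}\big(z+\alpha\,\Pi_z(Az+g)\big).\tag{3.2}$$

In this case, $\langle z,x\rangle=e^{\alpha V(z,s)}\ge\|x\|/2$.

**Proposition 3.2** *If admissible triples $(z,s,g)$ and $(z',s',g')$ represent $x$ and $x'$, then*

$$\max\big\{\langle z,x-x'\rangle,\ \langle z',x'-x\rangle\big\}\ge\tfrac1{20}\min\{\|x\|,\|x'\|\}\,\|z-z'\|^2.\tag{3.3}$$

*Proof* Write $z'=\gamma(t)$, with $t\in[0,\pi]$ and $\gamma$ as in Lemma 3.1. Put $I=\int_0^t\langle A\gamma,\gamma'\rangle$. Exchanging the triples and reversing the arc changes the signs of both $s'-s$ and $I$. We may therefore assume that $s'\ge s+I$.

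Let $k=\langle Az+g,h\rangle$, so that $|k|\le3$. Since $V(z',\cdot)$ is increasing, (3.1) and the inequality $e^a\ge1+a$ give

$$\langle z',x'\rangle\ge e^{\alpha V(z',s+I)}\ge\langle z,x\rangle\,(1+\alpha kt-\alpha c_1t^2).$$

On the other hand, (3.2) gives $\langle z',x\rangle=\langle z,x\rangle(\cos t+\alpha k\sin t)$. On $[0,\pi]$, we have $1-\cos t\ge t^2/5$ and $|t-\sin t|\le t^2$. Therefore

$$\langle z',x'-x\rangle\ge\langle z,x\rangle\big(\tfrac15-3\alpha-\alpha c_1\big)t^2\ge\tfrac1{20}\|x\|\,\|z-z'\|^2.\qquad\square$$

**Proposition 3.3** *Every $x\in H_N\setminus\{0\}$ is represented by an admissible triple with $z\in H_N$.*

*Proof* Let $Q$ be the closed ball of radius $3\alpha<1$ in $H_N$. For $a\in Q$, there is a unique $\rho>0$ such that $z=x/\rho-a$ is a unit vector. There is then a unique $s$ with $e^{\alpha V(z,s)}=\rho$. Both $z$ and $s$ depend continuously on $a$.

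Associate with $a$ the set

$$\operatorname{conv}\big\{\alpha\,\Pi_z(Az+g_j(z,s))\ \big|\ 0\le j\le N,\ j\text{ active at }(z,s)\big\}.$$

This set is nonempty, because $\psi_j(z,s)\le0$ for $j>N$. It is compact and convex. It lies in $Q$, because $v_j$ and $Av_j$ belong to $H_N$ for $j\le N$. The resulting set-valued mapping has closed graph. By Kakutani's theorem it has a fixed point $a$, and then $x=\rho(z+a)$ is the required representation. □

By (3.3), the vector $z=z(x)$ is determined by $x\in H_{\rm fin}\setminus\{0\}$, and

$$\|z(x)-z(x')\|^2\le\frac{20\,\|x-x'\|}{\min\{\|x\|,\|x'\|\}}.\tag{3.4}$$

Thus $z(\cdot)$ extends to a continuous mapping from $H\setminus\{0\}$ to $\mathbb S$. The extension satisfies (3.3), (3.4) and $\langle z(x),x\rangle\ge\|x\|/2$.

Writing $z=z(x)$, define $s(x)\in\mathbb R$ and $b(x)\in H$ by

$$e^{\alpha V(z,s(x))}=\langle z,x\rangle,\qquad b(x)=\frac1\alpha\Big(\frac x{\langle z,x\rangle}-z\Big)-\Pi_zAz.\tag{3.5}$$

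These mappings are norm continuous on $H\setminus\{0\}$. If $(z,s,g)$ represents $x$, then $s(x)=s$ and $b(x)=\Pi_zg$.

The next proposition describes the jumps which occur over a generic direction.

**Proposition 3.4** *Let $x\ne0$, $z=z(x)$ and $s=s(x)$, and suppose that $z\in\mathbb S_0$.*

(1) *If $u(z,s)=0$, then $b(x)=0$.*

(2) *If $u(z,s)>0$, then $\|b(x)\|\ge|z_0|/2$.*

*Proof* Take $x^n\in H_{\rm fin}\setminus\{0\}$ converging to $x$, represented by triples $(z^n,s^n,g^n)$. Then $z^n\to z$, $s^n\to s$ and $\Pi_{z^n}g^n\to b(x)$ in norm.

(1) By Proposition 2.3, $\psi_j(z,s)<0$ for every $j\ge1$. Fix $J$. For large $n$, all nonzero indices active at $(z^n,s^n)$ are at least $J$. By (2.4), the vector $g^n$ is then within distance $r_J(z^n)^{1/6}$ of the unit ball of $\overline{\operatorname{span}}\{e_j\mid j\ge J\}$. Letting $n\to\infty$ and then $J\to\infty$, we see that $g^n\to0$ weakly. Hence $b(x)=0$.

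(2) Choose $J$ with $r_J(z)<u(z,s)$. Since $\psi_j(z^n,s^n)\le r_J(z^n)$ for $j\ge J$, none of these indices is active for large $n$. By continuity of the remaining finitely many $\psi_j$, every index active at $(z^n,s^n)$ is active at $(z,s)$ once $n$ is large.

There are at most two such indices, and they are nonzero. Thus (2.4) gives $\|g^n\|\ge2^{-1/2}-\frac18>\frac12$. Since $g^n\perp e_0$, we have $\|\Pi_{z^n}g^n\|\ge|z^n_0|\,\|g^n\|$. It remains to pass to the limit. □

We can now prove the main result.

**Theorem 3.5** *For every $\eta\in]0,1[$, there is an operator $T:H\to H$ with the following properties:*

(1) *$T$ is pseudo-monotone;*

(2) *$\|Tx-x\|\le\eta\|x\|$, and hence $\langle Tx,x\rangle\ge(1-\eta)\|x\|^2$, for every $x\in H$;*

(3) *$T$ is Hölder continuous on bounded sets;*

(4) *$T(H)$ is meagre in $H$.*

*Proof* For $(z,s)\in\mathbb S\times\mathbb R$, put

$$\theta(z,s)=s-\big|\Omega(z)\,\cap\,]-\infty,s[\,\big| .$$

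The function $\theta(z,\cdot)$ is nondecreasing, $1$-Lipschitz, and constant on each component of $\Omega(z)$. By Proposition 2.2, we have $0\le s-\theta\le c$, and $\theta$ is Hölder continuous in $z$ with exponent $1/100$, uniformly in $s$.

For $x\ne0$, with $z=z(x)$ and $s=s(x)$, set

$$\chi(x)=\big(\tfrac12|z_0|-\|b(x)\|\big)_+,\qquad\Theta(x)=(1-\chi(x))\,\theta(z,s)+\chi(x)\,s .$$

Define

$$Tx=e^{\alpha\Theta(x)}z(x)\quad(x\ne0),\qquad T0=0 .$$

(1) Suppose that $x,x'\ne0$, $\langle Tx,x'-x\rangle\ge0$ and $\langle Tx',x'-x\rangle<0$. Then the left side of (3.3) is nonpositive, so $z(x)=z(x')$. This contradicts the two assumed inequalities. The case in which one of the points is zero follows from $T0=0$ and $\langle Tx,x\rangle\ge0$.

(2) Write $V=V(z(x),s(x))$. We have $0\le V-\Theta(x)\le c$ and $e^{\alpha V}\le\|x\|$. By (3.2) and continuity, $\|x-e^{\alpha V}z(x)\|\le3\alpha\|x\|$. Hence $\|Tx-x\|\le c\alpha\|x\|$, and we choose $\alpha$ so that $c\alpha\le\eta$.

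(3) Let $x\ne0$, and suppose that $\rho=\|x-x'\|/\|x\|\le\frac12$. We use (3.4), (3.5) and Lemma 2.1, with constants depending only on $\alpha$. Between $x$ and $x'$, the mappings $z$ and $s$ vary by $O(\rho^{1/2})$, the mapping $b$ by $O(\rho^{1/3})$, and $\Theta$ by $O(\rho^{1/200})$. Therefore

$$\|Tx-Tx'\|=O\big(\|x\|\,\rho^{1/200}\big).$$

If $\|x-x'\|\ge\|x\|/2$, then (2) gives $\|Tx-Tx'\|\le c\|x-x'\|$. These two estimates prove (3).

(4) The mapping $(z,t)\mapsto e^{\alpha t}z$ is a homeomorphism from $\mathbb S\times\mathbb R$ onto $H\setminus\{0\}$. It suffices to cover the pairs $(z(x),\Theta(x))$ by a meagre subset of $\mathbb S\times\mathbb R$. We distinguish three cases, writing again $z=z(x)$ and $s=s(x)$.

First, the pairs with $z\notin\mathbb S_0$ lie in the meagre set $(\mathbb S\setminus\mathbb S_0)\times\mathbb R$.

Next, let $z\in\mathbb S_0$ and $u(z,s)>0$. By Proposition 3.4, $\chi(x)=0$. Hence $\Theta(x)=\theta(z,r)$ for any rational $r$ in the component of $\Omega(z)$ containing $s$. These pairs lie in the graphs of the countably many continuous functions $\theta(\cdot,r)$, $r\in\mathbb Q$. Each graph is nowhere dense.

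Finally, let $z\in\mathbb S_0$ and $u(z,s)=0$. By Proposition 3.4, $\Theta(x)=\Lambda(z,s)$, where

$$\Lambda(z,s)=\big(1-\tfrac12|z_0|\big)\theta(z,s)+\tfrac12|z_0|\,s .$$

The function $\Lambda$ is continuous and has slope at least $|z_0|/2$ in $s$. Thus $(z,s)\mapsto(z,\Lambda(z,s))$ is a homeomorphism of the open set $\{z\in\mathbb S\mid z_0\ne0\}\times\mathbb R$ onto itself. The remaining pairs lie in the image of the part of $Z$ contained in this open set. By Proposition 2.3, this image is nowhere dense. □

**Remark 2** By Proposition 3.3, $T(H_N)\subset H_N$. For $f\in H_N$, Brouwer's theorem applies to $x\mapsto f+x-Tx$ on the ball of radius $\|f\|/(1-\eta)$ in $H_N$. Hence the meagre range of $T$ contains every finitely supported vector.

The example transfers to other spaces.

**Theorem 3.6** *Let $X$ be a reflexive Banach space containing a complemented copy of $\ell^2$. There is an equivalent norm on $X$, with single-valued duality mapping $J$, such that the following holds. For every $\eta\in]0,1[$, there is a norm-continuous pseudo-monotone operator $T_X:X\to X^*$ with meagre range and*

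$$\|T_Xx-Jx\|\le\eta\|x\|\qquad\forall x\in X.$$

*Proof* Identify $X$ with $e_0^\perp\oplus Y$, where $Y\ne\{0\}$ is reflexive. Every reflexive space has an equivalent norm which is of class $C^1$ away from the origin [10]. Give $Y$ such a norm, denote its derivative by $\nu$, and set $\nu(0)=0$. Equip $X$ with the norm $(\|y\|^2+\|w\|^2)^{1/2}$, so that $J(y,w)=(y,\|w\|\nu(w))$.

In (3.2), the coordinate $x_0$ is a positive multiple of $z_0$. Approximating $x\in H$ by its truncations, we find that $(Tx)_0\ge0$ when $x_0\ge0$, and that $(Tx)_0=0$ when $x_0=0$.

For $x=(y,w)\in X$, put $\bar x=\|w\|e_0+y\in H$ and

$$T_Xx=\big(PT\bar x,\ (T\bar x)_0\,\nu(w)\big).$$

This operator is continuous, and $\|T_Xx-Jx\|=\|T\bar x-\bar x\|\le\eta\|x\|$. Since $(T\bar x)_0\ge0$, convexity of the norm gives

$$\langle T_Xx,x'-x\rangle\le\langle T\bar x,\bar x'-\bar x\rangle .$$

This inequality, applied to both $(x,x')$ and $(x',x)$, transfers pseudo-monotonicity from $T$ to $T_X$.

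The range of $T_X$ lies in the inverse image of $T(H)$ under the mapping $(y,w^*)\mapsto\|w^*\|e_0+y$. This mapping is continuous and open on the dense open set $\{w^*\ne0\}$. The inverse image is therefore meagre. □

Theorem 3.6 applies to every infinite-dimensional Hilbert space, where no renorming is needed. It also applies to every space isomorphic to $L^p(0,1)$ with $1<p<\infty$.

## 4 Browder variational inclusions

Recall from [1] that the coerciveness condition for $F$ on $C$ requires a weakly compact set $K\subset C$ and a point $y_0\in K$ such that

$$\sup_{x^*\in F(x)}\langle x^*,y_0-x\rangle<0\qquad\forall x\in C\setminus K.$$

The following result shows that solvability can be lost generically while this condition and continuity are preserved.

**Corollary 4.1** *Let $X$, its norm and $F=T_X$ be as in Theorem 3.6, with $\eta\le1/2$. Let $C$ be a closed convex set containing the closed unit ball $K$ of $X$. For every $f$ with $\|f\|<1/2$, the operator $F-f$ satisfies the coerciveness condition with this set $K$ and $y_0=0$. Nevertheless, the set of these $f$ for which (Bvi) has a solution is meagre.*

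*Proof* We have $\langle Fx-f,x\rangle\ge\frac12\|x\|^2-\|f\|\,\|x\|$, which gives the coerciveness condition. If $x$ solves (Bvi), the choice $y=0$ yields $\|x\|\le2\|f\|<1$. Thus $x$ is an interior point of $C$, and $f=Fx$. □

We turn to the positive result. Consider reflexive spaces $X$ which admit an equivalent norm such that, for some $q\in]3/2,2]$ and $c_0>0$,

$$\|f+h\|^q+\|f-h\|^q\le2\|f\|^q+c_0\|h\|^q\qquad\forall f,h\in X^*.\tag{4.1}$$

This class contains the Hilbert spaces and the closed subspaces of $L^p$ for $1<p<3$; see [4]. In particular, it contains the Sobolev spaces $W_0^{1,p}$ for these exponents.

**Theorem 4.2** *Let $X$ be a reflexive Banach space satisfying (4.1). Suppose that:*

(1) *$\varphi:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;*

(2) *$\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$;*

(3) *$\lambda:\operatorname{dom}\varphi\to[\lambda_0,\lambda_1]$ is norm continuous, where $0<\lambda_0\le\lambda_1<\infty$.*

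*Then the pseudo-monotone operator $F(x)=\lambda(x)\,\partial\varphi(x)$ has residual range in $X^*$.*

*Proof* For $(f,s)\in X^*\times\mathbb R$, put

$$E(f,s,x)=\varphi(x)+\tfrac12\big(s-\langle f,x\rangle\big)^2,\qquad m(f,s)=\min_xE(f,s,x).$$

The minimum is attained by reflexivity. When $(f,s)$ ranges over a bounded set, both $m(f,s)$ and the points $x$ with $E(f,s,x)\le m(f,s)+1$ remain bounded. Consequently, if $(f_n,s_n)\to(f,s)$ and $0<\beta\le1/2$, then for large $n$ every $\beta$-minimizer for $(f_n,s_n)$ is a $2\beta$-minimizer for $(f,s)$.

A point $x$ is a minimizer if and only if $\tau f\in\partial\varphi(x)$, where $\tau=s-\langle f,x\rangle$. For such a point, the subgradient inequality gives

$$E(f,s',x')\ge m(f,s)+\tau(s'-s)+\tfrac12\big(s'-\langle f,x'\rangle-\tau\big)^2\tag{4.2}$$

for all $s'$ and $x'$. It follows that $\tau=\tau(f,s)$ does not depend on the minimizer and is nondecreasing in $s$. By (4.2) and the preceding paragraph, it is continuous in $(f,s)$.

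For each $t\in\mathbb R$, the function $\varphi-tf$ has a minimizer $x$, and then $\tau(f,t+\langle f,x\rangle)=t$. These minimizers stay bounded when $tf$ does. Hence

$$\Sigma(f)=\{s\mid1/\lambda_1\le\tau(f,s)\le1/\lambda_0\}$$

is a nonempty compact interval, uniformly bounded for $f$ in a bounded set. At its left and right endpoints, $\tau$ equals $1/\lambda_1$ and $1/\lambda_0$ respectively.

Define

$$\omega(f,s)=\lim_{\beta\downarrow0}\operatorname{diam}\{x\mid E(f,s,x)\le m(f,s)+\beta\}.$$

This function is upper semicontinuous, by the first paragraph. Thus, for $\varepsilon>0$, the set

$$N_\varepsilon=\{f\mid\omega(f,s)\ge\varepsilon\text{ for some }s\in\Sigma(f)\}$$

is closed. We claim that it has empty interior.

Suppose that $N_\varepsilon$ contains a closed ball $Q$ with centre $f_0$ and radius $\rho>0$. Choose $L$ with $\Sigma(f)\subset[-L+1,L-1]$ for all $f\in Q$, and set

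$$W(f)=\int_{-L}^Lm(f,s')\,ds'.$$

Let $\|f-f_0\|\le\rho/2$, and let $r>0$ be small. The constants below are independent of $f$ and $r$.

Take $s\in\Sigma(f)$ with $\omega(f,s)\ge\varepsilon$, and write $\tau=\tau(f,s)$. There are $r^2$-minimizers $x^+,x^-$ for $(f,s)$ and a functional $h$ such that

$$\|h\|=r,\qquad\langle h,x^+-x^-\rangle\ge\varepsilon r/2 .$$

Put $\Delta(s')=m(f+h,s')+m(f-h,s')-2m(f,s')$. Testing with a minimizer for $(f,s')$ shows that $\Delta(s')\le cr^2$ on $[-L,L]$.

Near $s$, there is a better estimate. By (4.2), $|s-\langle f,x^\pm\rangle-\tau|\le2r$. Expanding the square in $E(f\pm h,s',x^\pm)$, we obtain

$$m(f\pm h,s')\le m(f,s)+\tau\big(s'-s\mp\langle h,x^\pm\rangle\big)+c\big(r^2+(s'-s)^2\big).$$

By (4.2) again, $m(f,s')\ge m(f,s)+\tau(s'-s)$. Therefore

$$\Delta(s')\le-\frac{\varepsilon r}{2\lambda_1}+c\big(r^2+(s'-s)^2\big).$$

Use this estimate when $|s'-s|$ is at most a small fixed multiple of $\sqrt r$, and use $\Delta(s')\le cr^2$ elsewhere. For some $\kappa>0$, integration gives

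$$W(f+h)+W(f-h)-2W(f)\le-\kappa r^{3/2}+cr^2.\tag{4.3}$$

The function $W$ is bounded on $Q$. Choose $M$ so large that every $1$-minimizer on $Q$ of $W+M\|\cdot-f_0\|^q$ lies within $\rho/2$ of $f_0$. Apply (4.3) at an $r^2$-minimizer $f$ of this function. Together with (4.1), this yields

$$-2r^2\le-\kappa r^{3/2}+cr^2+Mc_0r^q .$$

Since $q>3/2$, this is impossible for small $r$. The claim follows.

Now let $f$ lie outside the meagre set $\bigcup_nN_{1/n}$. For each $s\in\Sigma(f)$, all minimizing sequences converge in norm to a unique minimizer $x(s)$. Hence $s\mapsto x(s)$ is norm continuous on $\Sigma(f)$.

The continuous function $s\mapsto\tau(f,s)\lambda(x(s))$ is at most $1$ at the left endpoint of $\Sigma(f)$ and at least $1$ at the right endpoint. It therefore equals $1$ at some $s$. Since $\tau(f,s)f\in\partial\varphi(x(s))$, we conclude that $f\in F(x(s))$. □

**Corollary 4.3** *Let $X$ be a reflexive Banach space satisfying (4.1), and let $C\subset X$ be nonempty, bounded, closed and convex. Let $\varphi:X\to\mathbb R$ be continuous and convex, and let $\lambda:C\to\mathbb R$ be continuous and lie between two positive constants. Then (Bvi), with $F=\lambda\,\partial\varphi$, has a solution for every $f$ in a residual subset of $X^*$.*

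*Proof* Apply Theorem 4.2 to the sum of $\varphi$ and the indicator function of $C$. Its subdifferential is the sum of $\partial\varphi$ and the normal cone to $C$. The normal cone is unchanged by multiplication by $\lambda(x)>0$. □

## 5 Conclusion

Pseudo-monotonicity, continuity and coerciveness do not guarantee solvability for generic data. On $\ell^2$, the set of attainable right-hand sides can be meagre even when the relative distance from the operator to the identity is arbitrarily small. Generic solvability does hold for the rescaled subdifferentials of Theorem 4.2.

Our example is Hölder continuous on bounded sets, and we do not know whether a Lipschitz example with meagre range exists. In Hilbert spaces, we also leave open the question of generic surjectivity for positive multiples of arbitrary monotone operators and for gradients of pseudo-convex functions.
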